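# A Short Regret Analysis for Federated Heterogeneous Bandits with Unobserved Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the federated linear bandit problem in which $M$ agents choose among $K$ arms and each agent knows only the distribution of its context. Lin and Moothedath proposed the elimination algorithm Fed-PECD for this problem, with regret $\tilde O(\sqrt{dKMT})$ and communication cost $O(Md^2K\log T)$. We give a short, self-contained proof of their guarantee, with the same confidence parameter, failure probability and logarithmic factors. One exponential moment of one $d$-dimensional vector replaces their two concentration arguments, and one derivative of a determinant settles the multi-agent design problem. Their analysis uses several conditions that their statement omits. We make these explicit and give examples in which the guarantee fails without them.

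## I. Introduction

Recommender systems and clinical trials must learn which actions are good while paying for every poor choice. Multi-armed bandits are the standard model for such tasks, and regret measures the price of learning [1]. When many users face related problems, they can lower this price by pooling estimates at a server and keeping their raw observations to themselves [2].

A further difficulty appears when the context that determines the reward is hidden. The learner may have only a forecast, or may not know which member of a household is using an account. Such a learner can be modeled as seeing a distribution from which the context is drawn [3].

Lin and Moothedath [4] combined these two settings. Their main result, [4, Theorem 1], bounds the regret and communication cost of an algorithm called Fed-PECD. The purpose of this paper is to prove that result by a simpler route. Their confidence parameter is the minimum of two thresholds, one depending on the number of agents and one on the dimension, and each threshold has so far had its own proof. We observe that the normalized errors of all agents are projections of a single sub-Gaussian vector. Both thresholds then follow from one application of Markov's inequality.

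Our contributions are the following.

- We prove the regret and communication bounds without using any lemma of [2] or [4]. Beyond elementary probability and linear algebra, we need only Hoeffding's lemma and the Azuma–Hoeffding inequality.
- We remove the spectral analysis of an agent-by-agent matrix, the determinant bound for quadratic forms, the tuning of a Chernoff parameter, and pseudo-determinants. The implicit inequality that [4] imposes on its parameter $k$ also becomes unnecessary.
- We show that the statement in [4] is false if read literally. Four conditions used in its analysis must be regarded as part of it, and we give a counterexample for each omission.

Section II reviews the earlier proofs, and Section III describes the model. Section IV gives the algorithm, the theorem and the regret analysis, with the lemmas proved in the Appendix. Section V contains the counterexamples, which the proof does not use. Section VI concludes.

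## II. Related Work

Huang, Wu, Yang and Shen [2] introduced federated phased elimination for known contexts, together with the multi-agent G-optimal design. Kirschner and Krause [3] treated context distributions for a single agent. They replaced features by their means, absorbed the difference into the noise, and compared realized and mean regret by a martingale bound. We use their reduction. Our passage from confidence intervals to the regret of a phase is the standard one, as in [2], [4].

The closest proof, and the only one of this theorem that we know, is that of [4], which adapts [2]. It handles the first threshold by scalar tail bounds. For the second, it writes the error as a quadratic form indexed by agents and computes the spectrum of the associated matrix. It then applies a determinant inequality from [2] and optimizes a Chernoff bound. Two of its steps are not valid as written. It treats a deterministic term of size $2f$ as sub-Gaussian with parameter $2\sqrt f$, and it assumes that $V_a^p\succeq I$, which fails as samples accumulate. Our proof has neither step.

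The tools we use instead are classical. Lemma A.1 is proved by Gaussian averaging, as in Hsu, Kakade and Zhang [5], and is the simplest case of the determinant inequality just mentioned. Lemma A.2 is due to [2]. We prove it by applying the argument of Kiefer and Wolfowitz [6] to one block-diagonal matrix, in the spirit of Fedorov's multiresponse designs [7]. Our contribution lies in how these tools are combined.

## III. Notations and Problem Formulation

### A. Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\|z\|_V^2=z^\top Vz$, and $V^\dagger$ for the pseudo-inverse. A random vector $Z$ is $\sigma$-sub-Gaussian if
$$\mathbb E\exp\langle v,Z\rangle\le\exp(\sigma^2\|v\|^2/2)\quad\text{for all }v.$$

We use two textbook facts [1]. By *Hoeffding's lemma*, a centered variable with values in $[-b,b]$ is $b$-sub-Gaussian. By the *Azuma–Hoeffding inequality*, a sum of $N$ martingale differences with values in $[-B,B]$ exceeds $B\sqrt{2N\log(1/\gamma)}$ with probability at most $\gamma$.

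### B. Problem Formulation

There are $M$ agents and $K\ge2$ arms. Arm $a$ has an unknown parameter $\theta_a\in\mathbb R^d$, and each arm–context pair has a known feature $\phi_{a,c}\in\mathbb R^d$. In round $t$, a hidden context $c_{i,t}$ is drawn from a distribution $\mu_i$ known to agent $i$. The agent pulls an arm $a_{i,t}$ and observes
$$y_{i,t}=\langle\theta_{a_{i,t}},\phi_{a_{i,t},c_{i,t}}\rangle+\eta_{i,t}.$$
Define the mean features, their directions and the mean rewards by
$$\psi_{a,i}=\mathbb E_{c\sim\mu_i}\phi_{a,c},\qquad e_{a,i}=\psi_{a,i}/\|\psi_{a,i}\|,\qquad r_{a,i}=\langle\theta_a,\psi_{a,i}\rangle .$$
Let $a_i^\star$ maximize $r_{a,i}$. The regret is
$$R(T)=\sum_{i=1}^M\sum_{t=1}^T\Big(\langle\theta_{a_i^\star},\phi_{a_i^\star,c_{i,t}}\rangle-\langle\theta_{a_{i,t}},\phi_{a_{i,t},c_{i,t}}\rangle\Big).$$
The communication cost counts the scalars exchanged between the agents and the server.

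**Assumption 1.** For all $a$ and $i$, we have $0<\ell\le\|\psi_{a,i}\|\le L$, and $|\langle\theta_a,\phi_{a,c}\rangle-r_{a,i}|\le b$ for $\mu_i$-almost every $c$.

**Assumption 2.** All the variables $c_{i,t}$ and $\eta_{i,t}$ are independent, and each $\eta_{i,t}$ is 1-sub-Gaussian.

The bounds $\|\theta_a\|\le s$ and $\|\phi_{a,c}\|\le L$ assumed in [4] allow $b=2sL$, and the analysis there takes $b=2$. That paper states the lower bound $\ell$ for $\phi$ but applies it to $\psi$. It also writes the context without a time index, although it treats context errors as averaging out over pulls. This requires fresh draws, as in [3]. Examples 1 and 2 show that both readings adopted here are needed.

## IV. The Algorithm and Its Guarantee

### A. The Fed-PECD Algorithm

We first recall the design problem of [2], which the server solves. Given nonempty active sets $\mathcal A_1,\dots,\mathcal A_M\subseteq[K]$, a *design* $\pi$ assigns to each agent $i$ a probability vector $(\pi_{a,i})_a$ supported in $\mathcal A_i$. Put
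$$E_a=\operatorname{span}\{e_{a,i}:a\in\mathcal A_i\},\qquad W_a(\pi)=\sum_i\pi_{a,i}\,e_{a,i}e_{a,i}^\top .$$
A design is *admissible* if $W_a(\pi)$ has range $E_a$ for every $a$. It is *G-optimal* if, among admissible designs, it minimizes
$$g(\pi)=\sum_{i=1}^M\max_{a\in\mathcal A_i}e_{a,i}^\top W_a(\pi)^\dagger e_{a,i}.$$

Set $\sigma=\sqrt{1+b^2}$ and $\beta=\sqrt2\,\sigma$. The algorithm takes a confidence parameter $\alpha$ and integers $f_1,\dots,f_H$.

**Initialization (phase 0).** Set $\mathcal A_i^0=[K]$. Every agent pulls every arm $f_{a,i}^0=1$ time.

**Phase $p=1,\dots,H$.**

1. For each arm with $f_{a,i}^{p-1}>0$, agent $i$ averages the rewards of those $f_{a,i}^{p-1}$ pulls to get $\bar y_{a,i}$. It uploads $\hat\theta_{a,i}^{p-1}=\bar y_{a,i}\psi_{a,i}/\|\psi_{a,i}\|^2$.
2. The server computes
$$G_a^{p}=\sum_i f_{a,i}^{p-1}e_{a,i}e_{a,i}^\top,\qquad V_a^p=(G_a^p)^\dagger,\qquad \hat\theta_a^p=V_a^p\sum_i f_{a,i}^{p-1}\hat\theta_{a,i}^{p-1},$$
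and broadcasts the pairs $(\hat\theta_a^p,V_a^p)$.
3. For $a\in\mathcal A_i^{p-1}$, agent $i$ forms
$$\hat r_{a,i}^p=\psi_{a,i}^\top\hat\theta_a^p,\qquad u_{a,i}^p=\frac{\alpha\beta}{\ell}\|\psi_{a,i}\|_{V_a^p}.$$
It picks a leader $\hat a=\hat a_i^p\in\mathcal A_i^{p-1}$ maximizing $\hat r_{a,i}^p$, and uploads
$$\mathcal A_i^p=\{a\in\mathcal A_i^{p-1}:\hat r_{a,i}^p+u_{a,i}^p\ge\hat r_{\hat a,i}^p-u_{\hat a,i}^p\}.$$
4. The server finds a G-optimal design $\pi^p$ for the sets $\mathcal A_i^p$ and returns $f_{a,i}^p=\lceil\pi_{a,i}^pf_p\rceil$.
5. Agent $i$ explores by pulling each arm $a$ exactly $f_{a,i}^p$ times, in a fixed order. It then pulls its leader until the phase has lasted $f_p+K$ rounds.

The server reads $e_{a,i}e_{a,i}^\top$ from any nonzero local estimate. If the initial estimate is zero, a case left undefined in [4], the agent also sends $\pm e_{a,i}$.

The pseudocode and the analysis of [4] disagree in two places, and we follow the analysis. First, $b=2$ gives $\beta=\sqrt{10}$, which is the factor in [4, Section IV-B]. The pseudocode omits it, and Example 3 shows that it cannot be omitted. Second, the pseudocode misses a square in the normalization of the initial matrix.

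As in [4], the horizon and the regret cover phases $1,\dots,H$.

**Theorem 1.** *Let $f_p=qn^p$ for fixed integers $q\ge1$ and $n\ge2$, and let $T=\sum_{p=1}^H(f_p+K)$. For $\delta\in(0,1)$ and any $k>1$, put $\Lambda=\log(KH/\delta)$ and*
$$\alpha=\min\Big\{\sqrt{2\log(2MKH/\delta)},\ \sqrt{2\Lambda+d\log(k\mathrm e)}\Big\}.$$
*Under Assumptions 1 and 2, Fed-PECD has communication cost $O(Md^2K\log T)$, and with probability at least $1-\delta$,*
$$R(T)\le\frac{16\alpha\beta L}{\ell}\sqrt{dKM}\,\big(\sqrt{qnT}+K\big)+2b\sqrt{2MT\log(8/\delta)}.\tag{1}$$
*In particular, if $b$ is fixed, $k=O(1+\Lambda/d)$ and $K=O(\sqrt T)$, then this bound is*
$$O\Big(\frac L\ell\sqrt{dKMT\big(\log(K(\log T)/\delta)+\min\{d,\log M\}\big)}\Big).\tag{2}$$

The statement in [4] requires $kd\ge2\Lambda+d\log(k\mathrm e)$, which we do not need. The value $k=2+4\Lambda/d$ meets that requirement, since $\log(k\mathrm e)\le1+k/2$, and it is covered by (2). Some upper bound on $k$ is implicit in the estimate of $\alpha$ in [4]. The condition $K=O(\sqrt T)$ is imposed in the last step of the proof there, and Example 4 shows that it cannot simply be dropped. The bound (1) needs neither restriction.

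### B. Regret Analysis

Define the bad event
$$\mathcal E=\big\{|\hat r_{a,i}^p-r_{a,i}|\ge u_{a,i}^p\text{ for some }p\in[H],\ i\in[M],\ a\in\mathcal A_i^{p-1}\big\}.$$
Let $\bar R_p$ be the sum of the gaps $r_{a_i^\star,i}-r_{a_{i,t},i}$ over all agents and all rounds of phase $p$. We set $f_0=1$. The first lemma says that the bad event is rare, and the second bounds $\bar R_p$ outside it.

**Lemma 2.** $\mathbb P(\mathcal E)\le7\delta/8$.

The proof is in Appendix B.

**Lemma 3.** *Outside $\mathcal E$, no agent $i$ eliminates $a_i^\star$, and for every $p\in[H]$,*
$$\bar R_p\le\frac{4\alpha\beta L}{\ell}\sqrt{dKM}\;\frac{f_p+K}{\sqrt{f_{p-1}}}.$$

The proof is in Appendix C.

*Proof of Theorem 1.* We have $2f_{p-1}\le f_p\le qnf_{p-1}$, $f_H\le T$ and $\sum_{j\ge0}2^{-j/2}<4$. Hence
$$\sum_{p=1}^H\frac{f_p+K}{\sqrt{f_{p-1}}}\le\sum_{p=1}^H\Big(\sqrt{qnf_p}+\frac K{\sqrt{f_{p-1}}}\Big)\le4\big(\sqrt{qnT}+K\big).$$
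By Lemmas 2 and 3, $\sum_p\bar R_p$ is at most the first term of (1), except with probability $7\delta/8$.

Each arm $a_{i,t}$ is determined by earlier rounds, and $c_{i,t}$ is a fresh draw. Thus $R(T)-\sum_p\bar R_p$ is a sum of $MT$ martingale differences, ordered by round and then by agent, with values in $[-2b,2b]$. By the Azuma–Hoeffding inequality, it exceeds the second term of (1) with probability at most $\delta/8$. This proves (1).

For (2), note that $d\log(k\mathrm e)\le dk=O(d+\Lambda)$. Therefore $\alpha^2=O(\Lambda+\min\{d,\log M\})$, and it remains to use $H\le\log_2T$.

Finally, in each phase an agent uploads $O(Kd)$ scalars and downloads $O(Kd^2)$. Summing over $M$ agents and $H$ phases gives the communication bound. ∎

## V. Examples

Each example removes one condition that is used in the analysis of [4] but is absent from its theorem, assumptions or pseudocode. In each case (2) fails. Unless stated otherwise, $f_p=2^p$, $b=2$, $\delta=0.1$ and $\eta_{i,t}=0$.

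**Example 1 (contexts drawn only once).** Let $d=1$, $M=K=2$, $\ell=0.2$ and $\theta_1=\theta_2=1$. The two arms have deterministic features $(0.6,0.5)$ for agent 1. For agent 2 they have features $(0.4-0.2c,\ 0.6+0.3c)$, where $c$ is a uniform sign drawn once. Suppose $c=1$. Then agent 2 has nonnegative regret, and the local estimates are always $(1,1)$ for agent 1 and $(\frac12,\frac32)$ for agent 2.

While agent 1 keeps both arms, $g\ge1/W_1+1/W_2$ and $W_1+W_2=2$. Lemma A.2 then forces $W_1=W_2=1$, so $f^p_{1,1}=f^p_{2,2}$ and $f^p_{1,2}=f^p_{2,1}$. It follows that $\hat\theta_2^p=\hat\theta_1^p+\frac12$ and $\hat\theta_1^p\le1$, which gives $\hat r_{2,1}^p-\hat r_{1,1}^p\ge0.15$. Agent 1 therefore discards its best arm within $O(\alpha^2)$ rounds. So $R(T)\ge0.1T-o(T)$ with probability at least $1/2$.

**Example 2 (a lower bound on $\phi$ only).** Keep the parameters $\theta_a$ and agent 1 from Example 1. Let both features of agent 2 equal its context, a fresh sign with mean $1/T$. All features have absolute value at least $\ell=1/2$. With probability $(1-T^{-2})/4$, the initial estimates of agent 2 are $(-T,T)$. For large $T$, agent 1 then discards its best arm in phase 1, and $R(T)=0.1T$.

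**Example 3 (widths with $\beta=1$).** Let $M=1$, $K=d=2$ and $\ell=1/2$. Take $\phi_{a,c}=(1,c)/2$ with a fresh uniform sign $c$, and let $\theta_1=(1,4)$ and $\theta_2=(0,4)$. The rewards are $\frac12+2c$ and $2c$. For a large power of two $m$, set $H=m$ and $\delta=4^{-m}/2$. Then $\alpha^2=2m\log4+2\log(8m)$.

While both arms are active, the design is uniform. After a phase with $j$ exploration pulls per arm, an arm is discarded exactly when its sample mean trails by more than $2\alpha/\sqrt j$. For $j\le m/2$ this threshold exceeds $4.7$, so nothing is discarded. For $j=m$ it is below $3.4$, and with probability $4^{-m}=2\delta$ the sample means are $-\frac32$ and $2$. On this event $R(T)\ge T/2-o(T)$, whereas (2) is $O(\sqrt{T\log T})$.

**Example 4 (many arms).** Let $M=K$, $d=2$ and $H=1$, and let the noises be uniform signs. Agent $i$ has the deterministic feature $(0,1)$ for arm $i$ and $(1,0)$ for all other arms. Take $\theta_1=(\frac12,\frac12)$ and $\theta_a=0$ for $a\ne1$.

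For $i\neq1$, the estimates $\hat r^1_{i,i}$ are independent signs. Every $\hat r^1_{a,i}$ with $a\ne i$ is an average of $K-1$ rewards with mean at most $\frac12$. Thus, with probability tending to one as $K\to\infty$, at least $K/3$ agents $i\ne1$ have leader $i$. Each of them pulls arm 1 at most twice in $T=K+2$ rounds. Hence $R(T)\ge K^2/6$, whereas (2) is $O(K^{3/2}\sqrt{\log K})$.

## VI. Conclusion

We gave a short proof of the regret and communication bounds for Fed-PECD. For each arm and phase, one sub-Gaussian vector carries the errors of all agents, and one exponential moment yields the term $\min\{d,\log M\}$. The design bound follows from the first-order condition for a single determinant. We also identified conditions that belong in the statement of the guarantee and showed that it fails without them.

## Appendix

### A. Preliminaries

**Lemma A.1.** *If $Z\in\mathbb R^m$ is 1-sub-Gaussian, then $\mathbb E\exp(\|Z\|^2/4)\le2^{m/2}$.*

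*Proof.* Let $\xi\sim N(0,I_m)$ be independent of $Z$. Integrating the second expression below first over $\xi$, or first over $Z$, gives
$$\mathbb E\exp(\|Z\|^2/4)=\mathbb E\exp\big(\langle\xi,Z\rangle/\sqrt2\big)\le\mathbb E\exp(\|\xi\|^2/4)=2^{m/2}.\qquad∎$$

**Lemma A.2.** *A G-optimal design exists, and its value is $D=\sum_a\dim E_a\le dK$.*

*Proof.* Regard $W_a(\pi)$ as an operator on $E_a$, and let $W(\pi)$ be the $D\times D$ block-diagonal matrix with these blocks. Then $\pi$ is admissible exactly when $\det W(\pi)>0$. For such $\pi$,
$$g(\pi)=\max_\nu\sum_{i,a}\nu_{a,i}\,e_{a,i}^\top W_a(\pi)^\dagger e_{a,i}=\max_\nu\operatorname{tr}\big(W(\pi)^{-1}W(\nu)\big),$$
where $\nu$ ranges over all designs. Taking $\nu=\pi$ shows that $g(\pi)\ge D$.

Now let $\pi$ maximize $\det W$ on the compact convex set of all designs. The uniform design is admissible, so $\pi$ is too. For every design $\nu$,
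$$0\ge\frac{\mathrm d}{\mathrm dt}\Big|_{t=0^+}\log\det W\big((1-t)\pi+t\nu\big)=\operatorname{tr}\big(W(\pi)^{-1}W(\nu)\big)-D.$$
Thus $g(\pi)=D$. ∎

### B. Proof of Lemma 2

Fix $p\in[H]$ and an arm $a$, and condition on everything that precedes the pulls of phase $p-1$. This fixes the exploration schedule of that phase, the matrices $G=G_a^p$ and $V=V_a^p$, and the set $S=\{i:a\in\mathcal A_i^{p-1}\}$. We may assume that $S$ is nonempty.

Let $(j,t)$ range over the exploration pulls of arm $a$ in phase $p-1$, where $j$ is the agent and $t$ the round. By Assumptions 1 and 2 and Hoeffding's lemma, the errors $\varepsilon_{j,t}=y_{j,t}-r_{a,j}$ are independent and $\sigma$-sub-Gaussian. Steps 1 and 2 of the algorithm give
$$\hat\theta_a^p=VG\theta_a+\frac\sigma\ell V^{1/2}Z,\qquad Z=\sum_{(j,t)}\frac{\ell\,\varepsilon_{j,t}}{\sigma\|\psi_{a,j}\|}\,V^{1/2}e_{a,j}.\tag{3}$$
The scalar coefficients in $Z$ are independent and 1-sub-Gaussian. For every $v\in\mathbb R^d$,
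$$\sum_{(j,t)}\langle v,V^{1/2}e_{a,j}\rangle^2=v^\top V^{1/2}GV^{1/2}v\le\|v\|^2,$$
because $V=G^\dagger$. Hence $Z$ is 1-sub-Gaussian.

For $i\in S$, the vector $\psi_{a,i}$ lies in the range of $G$. This holds by admissibility when $p>1$, and by the initialization when $p=1$. Therefore $\psi_{a,i}^\top VG\theta_a=r_{a,i}$, and $w_i=V^{1/2}\psi_{a,i}/\|\psi_{a,i}\|_V$ is a well-defined unit vector. Eq. (3) now gives
$$\frac{\hat r_{a,i}^p-r_{a,i}}{u_{a,i}^p}=\frac{\langle w_i,Z\rangle}{\sqrt2\,\alpha}.$$
So the pair $(p,a)$ causes the bad event only if $X=\max_{i\in S}\langle w_i,Z\rangle^2$ is at least $2\alpha^2$.

The variable $\exp(X/4)$ is bounded both by $\sum_{i\in S}\exp(\langle w_i,Z\rangle^2/4)$ and by $\exp(\|Z\|^2/4)$. Consequently,
$$\mathbb P(X\ge2\alpha^2)\le\frac{\mathbb E\exp(X/4)}{\exp(\alpha^2/2)}\le\frac{\delta}{KH}\cdot\frac{\min\{\sqrt2M,\ 2^{d/2}\}}{\min\{2M,\ (k\mathrm e)^{d/2}\}}\le\sqrt{\frac2{\mathrm e}}\;\frac\delta{KH}.\tag{4}$$
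The first inequality in (4) is Markov's. The second uses Lemma A.1 with $m=1$ and with $m=d$, and the definition of $\alpha$. The third compares the two minima entry by entry.

Since $\sqrt{2/\mathrm e}<7/8$, removing the conditioning and summing over the $KH$ pairs $(p,a)$ proves the lemma. ∎

### C. Proof of Lemma 3

Fix an agent $i$ and a phase $p$, and drop these indices from $r$, $\hat r$ and $u$. If $a^\star=a_i^\star$ belongs to $\mathcal A_i^{p-1}$, then outside $\mathcal E$,
$$\hat r_{a^\star}+u_{a^\star}\ge r_{a^\star}\ge r_{\hat a}\ge\hat r_{\hat a}-u_{\hat a}.$$
By induction, $a^\star$ is never eliminated.

Put $U_i=\max_{a\in\mathcal A_i^{p-1}}u_{a,i}^p$. Every arm $a$ that the agent pulls in phase $p$, including the leader, belongs to $\mathcal A_i^p$. It therefore satisfies
$$r_{a^\star}\le\hat r_{\hat a}+U_i\le\hat r_a+3U_i\le r_a+4U_i.\tag{5}$$

For the analysis only, let $\pi^0$ be a G-optimal design for the sets $\mathcal A_i^0$. Then $f_{a,i}^{p-1}\ge f_{p-1}\pi_{a,i}^{p-1}$ for every $p\ge1$, so $G_a^p\succeq f_{p-1}W_a(\pi^{p-1})$. These two matrices have the same range by admissibility. Inverting on that range gives $V_a^p\preceq W_a(\pi^{p-1})^\dagger/f_{p-1}$. Hence
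$$\sum_{i=1}^MU_i\le\Big(M\sum_{i=1}^MU_i^2\Big)^{1/2}\le\frac{\alpha\beta L}\ell\sqrt{\frac{M\,g(\pi^{p-1})}{f_{p-1}}}\le\frac{\alpha\beta L}\ell\sqrt{\frac{dKM}{f_{p-1}}}.\tag{6}$$
The first inequality in (6) is Cauchy–Schwarz. The second uses the bound on $V_a^p$ and $\|\psi_{a,i}\|\le L$. The third is Lemma A.2.

Phase $p$ has $f_p+K$ rounds, so (5) gives $\bar R_p\le4(f_p+K)\sum_iU_i$. Combining this with (6) proves the lemma. ∎
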